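# Relative entropy and risk attitudes in sequential decision problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lehrer and Smorodinsky showed that a Bayesian agent who maximizes the expected sum of his payoffs loses little in the long run when the relative entropy of his belief is close to zero. We determine how far this extends to an agent who maximizes the expectation of a strictly increasing utility of the sum. Actions and outcomes are finite, stage payoffs are bounded, and the horizon is finite and long. If the utility is not subexponential, the conclusion fails even for a belief that gives the truth probability one half. If it is subexponential, the worst loss per stage at relative entropy $-\delta$ equals $\min\{1,\inf_{\ell\ge1}(1/\ell+\delta G(\ell))\}$ up to universal constant factors. Here $G(\ell)$ is the least mean, not below $\ell$, of an exponentially distributed gain that compensates the agent at every wealth for an independent exponentially distributed loss of mean $\ell$. For concave utilities, the familiar order $\sqrt\delta$ survives if and only if marginal utility is bounded away from zero and infinity. Otherwise the loss may vanish arbitrarily slowly, or remain positive at zero entropy.

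*Keywords:* Relative entropy; Sequential decision problems; Risk aversion

## 1. Introduction

An agent repeatedly chooses an action, sees a random outcome and collects a payoff. He does not know the law of the outcomes, and he optimizes against a subjective belief. How accurate must the belief be for him to earn, in the long run, as much as someone who knows the law?

Lehrer and Smorodinsky (2000) give an answer in terms of relative entropy, the exponential growth rate of the likelihood ratio between the belief and the truth. When this rate is close to zero, so is the loss per stage. The quantitative form is a square-root law: a rate of $-\delta$ costs at most a multiple of $\sqrt\delta$. See Merhav and Feder (1998) and Gossner and Tomala (2008) for bounds in expectation.

In these results the agent is neutral to risk in his accumulated payoff, so he can treat each stage separately. Suppose instead that he maximizes the expectation of $v(\text{accumulated payoff})$, where $v$ is strictly increasing. One might expect the law of large numbers to make $v$ irrelevant. Samuelson (1963) warned against this reasoning. Nielsen (1985), Lippman and Mamer (1988), Hellwig (1995) and Ross (1999) give conditions on the tails of $v$ that justify it for independent gambles with a known law. Gollier (1996) and Peköz (2002) let the agent choose sequentially how many such gambles to take.

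We allow an arbitrary truth, belief and strictly increasing utility, with finitely many actions and outcomes and bounded stage payoffs. We characterize the utilities for which small entropy guarantees a small loss over long finite horizons. For each of them we find the worst loss up to universal constant factors.

The characterization has two conditions. The utility must be subexponential, in the sense of Definition 2. In addition, for every $\ell$ there must be a $g$ such that the agent accepts, at every wealth, an exponential gain of mean $g$ together with an independent exponential loss of mean $\ell$. If $G(\ell)$ is the least such $g\ge\ell$, then for small $\delta$ the worst loss has the order of
$$\inf_{\ell\ge1}\Big(\frac1\ell+\delta\,G(\ell)\Big).$$
A risk-neutral agent has $G(\ell)=\ell$, which gives the square-root law. Every concave utility whose marginal utility tends to zero violates that law. For instance, an agent with constant relative risk aversion $\gamma>1$ above some wealth level, and linear utility below it, can lose an amount of order $\delta^{1/(2+\gamma)}$.

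The lower bound comes from a favorable bet that is offered every day. The agent knows the odds, but wrongly fears that the offer will be withdrawn. The main work is to show that no other problem or belief is worse by more than a constant factor, once the square-root loss from a wrong coin is also counted. Merging of opinions, the tool of Lehrer and Smorodinsky, is not enough here, because forecasts can converge while the loss persists. We instead test the agent's strategy against a population of deviations whose combined effect is controlled on every path.

Acceptance or rejection of a gamble at all wealth levels is a familiar criterion; see Hart (2011). Weitzman (2007) stresses that an improbable model can govern a Bayesian's choices through marginal utility, and this idea underlies our example for utilities that are not subexponential. Besbes and Rieger (2026) study a different effect of risk aversion on learning rates, in a newsvendor problem with sampled data.

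Section 2 presents examples and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses the assumptions.

## 2. Motivating examples

In each example the agent maximizes the expected utility $v$ of his total payoff up to a horizon $T$. His loss is measured per stage, against the strategy that maximizes the true expected payoff.

**Example 1.** The outcomes $+$ and $-$ are i.i.d., and $+$ has probability $(1+\varepsilon)/2$, where $0<\varepsilon\le1/2$. The agent believes that they are i.i.d. with the two probabilities exchanged. At each stage he guesses the outcome, gaining $1$ if he is right and losing $1$ otherwise.

By backward induction, his continuation value depends only on the date and his wealth, and is strictly increasing in wealth. He therefore always guesses $-$, whatever $v$ is. His loss is $2\varepsilon$, and the relative entropy is $-\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\ge-4\varepsilon^2$.

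**Example 2.** The truth is the same coin, but there is a third outcome $\dagger$, which never occurs. The agent believes that, as long as $\dagger$ has not appeared, stage $t$ brings $\dagger$ with probability $p_t\in(0,1)$ and a toss of the true coin otherwise. He believes that after the first $\dagger$ all outcomes are $\dagger$.

At a *betting stage* he may decline, which pays $0$, or accept, which pays $1$ on $+$ and $-1$ on the other outcomes. At a *transfer stage* both actions pay the same fixed amount in $[-1,1]$. Transfers serve only to set his wealth.

On the true paths the likelihood ratio is $\prod_{t\le T}(1-p_t)$. The relative entropy is thus $\log(1-p)$ if $p_t=p$ for all $t$, and zero if $p_t\to0$. A risk-neutral agent accepts whenever $(1-p_t)\varepsilon>p_t$, so it takes a hazard of order $\varepsilon$ to stop him.

**Example 3.** In Example 2, let $v(x)=\log(1+x)$ for $x\ge0$ and $v(x)=x$ for $x<0$. We shall see that, at a suitable wealth, a constant hazard of order $\varepsilon^3\log(1/\varepsilon)$ keeps this agent from ever betting, however long his horizon. This is far less entropy than Example 1 needs for a comparable loss.

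**Example 4.** Let $v$ be smooth, with absolute risk aversion $-v''/v'$ between $0$ and $1$. Let the risk aversion equal $1$ on the intervals $[4^k,4^k+k]$, $k\ge1$, and vanish at distance more than $1$ from them. At any fixed wealth, this agent accepts a long enough sequence of independent copies of any bounded favorable bet.

Nevertheless, Example 2 can be arranged with $\varepsilon>1/10$ and $p_t\to0$ so that, for infinitely many horizons, he declines every bet. His belief then has zero relative entropy, and he does not learn to optimize.

## 3. Model and results

### 3.1. The decision problem

Let $\Omega$ be a finite set of outcomes and $A$ a finite set of actions. For $\omega\in\Omega^{\mathbb N}$, let $P_t(\omega)$ be the cylinder determined by the first $t$ outcomes, and let $\mathcal F_t$ be the algebra generated by these cylinders. The payoff at stage $t$ is $u_t(a,\omega)$, where $a$ is the current action and $u_t(a,\cdot)$ is $\mathcal F_t$-measurable. We choose the unit of money so that $|u_t|\le1$.

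A strategy $f$ assigns an action to every finite history of outcomes, and the action at stage $t$ is taken before $\omega_t$ is seen. Write $W_T(f,\omega)$ for the sum of the first $T$ payoffs and $U_T=W_T/T$ for their average.

The truth $\mu$ and the belief $\tilde\mu$ are probability measures on $\Omega^{\mathbb N}$. Following Lehrer and Smorodinsky, the relative entropy is
$$h(\omega)=\liminf_{T\to\infty}\frac1T\log\frac{\tilde\mu(P_T(\omega))}{\mu(P_T(\omega))}.$$

### 3.2. Subjective optimization and its cost

A *utility* is a strictly increasing function $v:\mathbb R\to\mathbb R$. We assume neither continuity nor concavity. For each horizon $T$, let $f^T$ be a strategy that maximizes $E_{\tilde\mu}\,v(W_T(f))$. Let $f_\mu$ maximize the true conditional expected payoff at every stage. The agent's *loss* at $\omega$ is
$$\limsup_{T\to\infty}\big|U_T(f_\mu,\omega)-U_T(f^T,\omega)\big|.$$

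**Definition 1.** For $\delta\ge0$, the *worst loss* $\Phi_v(\delta)$ is the least number with the following property. For every decision problem, truth, belief and choice of optimal strategies, the loss is at most $\Phi_v(\delta)$ at $\mu$-almost every $\omega$ with $h(\omega)\ge-\delta$.

The null set may depend on all these data. Clearly $\Phi_v$ is nondecreasing and $\Phi_v\le2$. The finite-horizon theorem of Lehrer and Smorodinsky corresponds to the statement that $\Phi_v(\delta)\to0$ as $\delta\to0$ when $v$ is linear.

### 3.3. Two properties of a utility

**Definition 2.** A utility $v$ is *subexponential* if, for every $\eta>0$ and all sufficiently large $R$,
$$v(R)-v(-R)\le e^{\eta R},\tag{1}$$
$$v(x+\eta R)-v(x)\ge e^{-\eta R}\quad\text{whenever }|x|\le R.\tag{2}$$

For concave $v$, with right derivative $v'$, this says that $\log v'(x)=o(|x|)$ as $|x|\to\infty$.

Throughout, $Y$ and $Y'$ are independent exponential variables of mean $1$.

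**Definition 3.** A subexponential utility $v$ *accepts* the pair $(\ell,g)$ if
$$E\,v(x+gY-\ell Y')\ge v(x)\quad\text{for every }x\in\mathbb R.$$
Its *compensation function* is $G(\ell)=\inf\{g\ge\ell: v\text{ accepts }(\ell,g)\}$ for $\ell\ge1$, with $\inf\emptyset=\infty$.

Acceptance is preserved when $g$ increases or $\ell$ decreases, so $G$ is nondecreasing. The density of $gY-\ell Y'$ is $e^{-y/g}/(g+\ell)$ for $y>0$ and $e^{y/\ell}/(g+\ell)$ for $y<0$. Acceptance therefore means that, for every $x$,
$$\int_0^\infty e^{-y/\ell}\big(v(x)-v(x-y)\big)dy\le\int_0^\infty e^{-y/g}\big(v(x+y)-v(x)\big)dy.\tag{3}$$

### 3.4. Entropy and optimality

Put
$$\Psi_v(\delta)=\min\Big\{1,\ \inf_{\ell\ge1,\ G(\ell)<\infty}\Big(\frac1\ell+\delta\,G(\ell)\Big)\Big\}.$$
The main theorem says that this static quantity determines the worst loss.

**Theorem 1.** *For every subexponential utility $v$ and every $\delta\ge0$,*
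$$\tfrac1{10}\Psi_v(\delta)\le\Phi_v(\delta)\le40\,\Psi_v(\delta).$$

For all other utilities, even a bounded likelihood ratio is insufficient.

**Theorem 2.** *Let $\mu$ be the point mass on $(+,+,\dots)$, let $\nu$ be the i.i.d. law on $\{+,-\}$ that gives $+$ probability $1/3$, and let $\tilde\mu=(\mu+\nu)/2$. If the utility $v$ is not subexponential, there is a problem with two actions in which the loss is positive.*

**Corollary 1.** *For a utility $v$ the following are equivalent:*

*(a) $\Phi_v(0)=0$;*

*(b) $\Phi_v(\delta)\to0$ as $\delta\to0$;*

*(c) $v$ is subexponential and $G(\ell)<\infty$ for every $\ell$.*

Condition (c) does not depend on the unit of money. For risk-averse agents the results can be read off marginal utility. For concave $v$ define
$$\kappa(b)=\sup_x\log\frac{v'(x)}{v'(x+b)},\qquad\lambda=\frac{v'(-\infty)}{v'(+\infty)}\in[1,\infty].$$
When $v$ is smooth, $\kappa(b)/b$ is the supremum of the average absolute risk aversion over intervals of length $b$.

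**Corollary 2.** *(a) A concave utility satisfies $\Phi_v(0)=0$ if and only if $\kappa(b)/b\to0$ as $b\to\infty$.*

*(b) For a concave utility, every limit point of $\Phi_v(\delta)/\sqrt\delta$ as $\delta\to0$ lies between $\lambda^{1/4}/5$ and $80\lambda^{1/4}$. In particular, $\Phi_v(\delta)=O(\sqrt\delta)$ if and only if $\lambda<\infty$.*

*(c) Let $v'(x)=(1+x)^{-\gamma}$ for $x\ge0$ and $v'(x)=1$ for $x<0$. As $\delta\to0$, up to factors depending only on $\gamma$,*
$$\Phi_v(\delta)\asymp\begin{cases}\delta^{(2-\gamma)/(4-\gamma)},&0<\gamma<1,\\ \big(\delta/\log(1/\delta)\big)^{1/3},&\gamma=1,\\ \delta^{1/(2+\gamma)},&\gamma>1.\end{cases}$$

*(d) If $\zeta(\delta)\to0$ as $\delta\to0$, there is a concave utility with $\Phi_v(0)=0$ and $\Phi_v(\delta)\ge\zeta(\delta)$ for all small $\delta>0$.*

### 3.5. Acceptance and rejection

Theorem 1 rests on two propositions. The first turns the rejection of one gamble into the rejection of every way of betting in Example 2.

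**Proposition 1.** *Let $v$ be subexponential, let $\ell\ge1$ and $g\ge2\ell$, and suppose that $v$ does not accept $(\ell,g)$. Put*
$$\theta=\frac1{4\ell},\qquad\varepsilon=\tanh\theta,\qquad p=1-\frac{\cosh\theta}{\cosh(\theta+1/g)}.$$
*There is a wealth $x^*$ with the following property. If, in Example 2, the transfers up to stage $T$ add up to $x^*$ and $p_t\ge p$ for all $t\le T$, then $f^T$ declines every bet, $\mu$-almost surely.*

The second shows that the acceptance of one gamble protects the agent in all problems and under all beliefs.

**Proposition 2.** *If a subexponential utility $v$ accepts $(\ell,g)$, where $1\le\ell\le g$, then $\Phi_v(\delta)\le12/\ell+40g\delta$ for every $\delta\ge0$.*

## 4. Proofs

We prove the two propositions first, and then the theorems and their corollaries.

**Proof of Proposition 1.** We use the Wiener–Hopf factorization of a simple random walk (Feller, 1971). We then locate a stopping point by maximizing a ratio, as in Beibel and Lerche (1997).

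Let $\xi=\pm1$ with probabilities $(1\pm\varepsilon)/2$, and put $m(z)=Ez^\xi$. Then $m(e^s)=\cosh(s+\theta)/\cosh\theta$. Under the belief with constant hazard $p$, let $Z$ be the total obtained by betting at every stage up to and including the first $\dagger$. For $|z|=1$,
$$Ez^{Z+1}=\frac p{1-(1-p)m(z)}.$$
The denominator vanishes at $z=e^{1/g}$ and at $z=e^{-b}$, where $b=2\theta+1/g\le1/\ell$. It is therefore a constant multiple of $(1-e^{-1/g}z)(1-e^{-b}/z)$. Hence $Z+1$ is the difference of two independent geometric variables, and $Z$ has the law of
$$\lfloor gY\rfloor-\lfloor Y'/b\rfloor-1\ \le\ gY-\ell Y'.$$

Put $V(x)=Ev(x+Z)$. Since $(\ell,g)$ is not accepted, $V(x_0)<v(x_0)$ for some $x_0$. Conditioning on the first stage gives
$$V(x)=p\,v(x-1)+(1-p)\,EV(x+\xi).$$

Choose $s>0$ with $(1-p)e^s<1$, and let $H(x)=e^{s|x-x_0|}$. Then $(1-p)EH(x+\xi)<H(x)$. By (1) and the exponential tails of $Z$, the ratio $(v-V)/H$ tends to zero at $\pm\infty$. It is positive at $x_0$, so it attains a maximum $c>0$ over $x_0+\mathbb Z$, at some point $x^*$.

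Let $J=V+cH$. On $x_0+\mathbb Z$ we have $J\ge v$ and $J(x^*)=v(x^*)$. Moreover,
$$p'v(x-1)+(1-p')\,EJ(x+\xi)<J(x)\tag{4}$$
for $p'=p$. Inequality (4) also holds for $p'=1$, because $v(x-1)<v(x)\le J(x)$. It therefore holds for all $p'\in[p,1]$.

Fix a strategy, and let $X_t$ be $x^*$ plus its net winnings from bets up to stage $t$. Thus $X_T=W_T$. Put $M_t=J(X_t)$ if $\dagger$ has not appeared by stage $t$, and $M_t=v(X_t)$ otherwise.

We claim that $M$ is a $\tilde\mu$-supermartingale whose conditional expectation falls strictly whenever a bet is accepted. When no bet is taken, $M$ cannot rise, since $J\ge v$. When a bet is taken before $\dagger$ has appeared, apply (4). A bet taken afterwards is a sure loss.

Since $v(W_T)\le M_T$, a strategy that bets with positive $\tilde\mu$-probability has expected utility below $M_0=v(x^*)$. Declining all bets yields $v(x^*)$. Finally, every history of positive $\mu$-probability has positive $\tilde\mu$-probability. ■

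For Proposition 2 we need a combinatorial lemma. Fix $r>1$ and $T\in\mathbb N$. Consider a population of *bettors*, represented by the interval $[0,Tr^T]$ with Lebesgue measure. Each bettor has an integer position, initially $0$. There are at most $T$ rounds. Before each round a set of bettors is selected. A sign $\pm1$ is then revealed and added to the positions of those selected.

**Lemma 1.** *There is a selection rule, depending only on past signs, with the following property. To every sequence of $n^+$ plus signs and $n^-$ minus signs corresponds an integer $L$, with $\max\{0,n^+-4n^-\}\le L\le n^+$, such that after this sequence:*

*(i) position $k$ has mass $r^{L-k}$ for $1\le k\le L$, and no mass for $k>L$;*

*(ii) position $-k$ has mass at most $3^{1-k}r^{L+1}$ for every $k\ge1$.*

**Proof.** Start with $L=0$. There are two kinds of rounds.

If no bettor has a negative position, the round is *ordinary*. Select all bettors with positive positions, together with mass $r^L$ from position $0$. After a plus, replace $L$ by $L+1$. After a minus, record $w=r^L$, which is now the mass at $-1$, and replace $L$ by $\max\{L-1,0\}$. In both cases (i) is preserved. After a minus, $w\le r^{L+1}$ for the new $L$.

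If some bettors have negative positions, the round is a *repair*, and $L$ and $w$ do not change. Let $c_k3^{-k}w$ denote the total mass at positions $\le-k$. We maintain that every $c_k$ belongs to $\{0,1,2,3\}$. When repairs begin, $c_1=3$ and the other $c_k$ vanish.

Let $k$ be the largest index with $c_k>0$. Select mass $3^{-k}w$ from position $-k$, and nobody else. A plus lowers $c_k$ by one. A minus raises $c_{k+1}$ from $0$ to $3$. No other $c_j$ changes, and no positive position is affected. This proves (i) and (ii).

In either kind of round, $L-\sum_kc_k$ rises by $1$ after a plus and falls by at most $4$ after a minus. Hence $L\ge n^+-4n^-$, and clearly $0\le L\le n^+$. Each round removes mass at most $r^T$ from position $0$, so the selections are always feasible. ■

We also use two standard inequalities. If $|d|\le2$, then $Ee^{sd}\le\exp(sEd+2s^2)$ for all real $s$ (Hoeffding, 1963). A supermartingale with $T$ increments bounded by $c$ rises by more than $T^{2/3}$ with probability at most $\exp(-T^{1/3}/(2c^2))$ (Azuma, 1967). The last bound is summable in $T$, so the Borel–Cantelli lemma applies even when the supermartingale depends on $T$.

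**Proof of Proposition 2.** Since $\Phi_v\le2$, we may assume that $\ell\ge4$. Put $r=e^{\ell/(20g)}$. Fix a problem, a truth and a belief. For a horizon $T$, write $W=W_T(f^T)$, and let $d_t\in[-2,2]$ be the payoff of $f_\mu$ minus the payoff of $f^T$ at stage $t$.

*Step 1: Rounds.* By the definition of $f_\mu$, we have $E_\mu(d_t\mid\mathcal F_{t-1})\ge0$. Call stage $t$ *active* if the preceding history has positive $\mu$-probability and $E_\mu(d_t\mid\mathcal F_{t-1})\ge12/\ell$.

Divide the stages $1,\dots,T$ into consecutive rounds. The *score* of a round is the running sum of $d_t$ over its active stages. The round ends as soon as its score is at least $\ell$ or at most $-\ell/2$, or when stage $T$ is completed. Its sign is $+1$ if the final score is at least $\ell$, and $-1$ otherwise. Since $\ell\ge4$, the final score is always at least $\ell$ times the sign.

Let $n^+$ and $n^-$ count the signs, and let $L$ be given by Lemma 1. These are functions of the first $T$ outcomes, defined on every path.

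*Step 2: Deviations.* Each bettor in Lemma 1 defines a strategy. He takes the action of $f_\mu$ at the active stages of the rounds for which he is selected, and the action of $f^T$ at all other stages. This choice depends only on past outcomes. Payoffs do not depend on past actions, so a bettor with final position $k$ earns at least $W+k\ell$.

None of these strategies has a higher subjective expected utility than $f^T$. Put
$$\Delta_k^+=v(W+k\ell)-v(W),\qquad\Delta_k^-=v(W)-v(W-k\ell).$$
Integrating over the bettors and using Lemma 1, we obtain
$$E_{\tilde\mu}\Big[\sum_{k=1}^Lr^{L-k}\Delta_k^+-3r^{L+1}\sum_{k\ge1}3^{-k}\Delta_k^-\Big]\le0.\tag{5}$$

*Step 3: Acceptance.* Let $\Gamma=\sum_{k\ge1}r^{-k}\Delta_k^+$, which is finite by (1). Apply (3) at $x=W$. Its left side is at least
$$\sum_{k\ge1}\ell e^{-(k+1)}\Delta_k^-\ge\frac\ell e\sum_{k\ge1}3^{-k}\Delta_k^-.$$
After the substitution $y=z/20$, monotonicity of $v$ shows that its right side is at most
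$$\frac1{20}\int_0^\infty e^{-z/(20g)}\big(v(W+z)-v(W)\big)dz\le\frac{\ell r}{20}\,\Gamma.$$
Since $r\le e^{1/20}$, it follows that
$$3r\sum_{k\ge1}3^{-k}\Delta_k^-\le\frac{3er^2}{20}\,\Gamma\le\frac\Gamma2.$$
The first sum in (5) equals $r^L\Gamma-\sum_{j\ge1}r^{-j}\Delta^+_{L+j}$. Therefore
$$E_{\tilde\mu}\big[r^L\Gamma\big]\le2\,E_{\tilde\mu}\sum_{j\ge1}r^{-j}\Delta^+_{L+j}.\tag{6}$$

Take $\eta>0$ with $\eta\ell<\log r$. We have $|W|\le T$ and $L\le T$. For large $T$, conditions (1) and (2) give, on every path,
$$\Delta^+_{L+j}\le e^{\eta(T+(T+j)\ell)},\qquad\Gamma\ge r^{-\lceil\eta T/\ell\rceil}e^{-\eta T}.$$
As $\eta$ can be arbitrarily small, (6) yields $E_{\tilde\mu}r^L\le e^{o(T)}$.

*Step 4: Change of measure.* We have
$$E_\mu\Big[r^L\,\frac{\tilde\mu(P_T)}{\mu(P_T)}\Big]\le E_{\tilde\mu}r^L\le e^{o(T)}.$$
By Markov's inequality and the Borel–Cantelli lemma, the variable in brackets is $\mu$-almost surely at most $T^2e^{o(T)}$ for all large $T$. Thus, at almost every $\omega$ with $h(\omega)\ge-\delta$, we have $L\log r\le\delta T+o(T)$. That is,
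$$\ell L\le20g\delta\,T+o(T).\tag{7}$$

*Step 5: The rounds under the truth.* At an active stage, Hoeffding's inequality gives $E_\mu(e^{-6d_t/\ell}\mid\mathcal F_{t-1})\le1$. Within a round, $\exp(-6\cdot\text{score}/\ell)$ is therefore a nonnegative supermartingale. Given the history at the start of the round, the probability that the score reaches $-\ell/2$ or less is at most $e^{-3}<1/20$.

Every round of sign $-1$, except possibly the last, ends in this way. Azuma's inequality, applied round by round, shows that almost surely $n^-\le(n^++n^-)/20+o(T)$. Hence
$$L\ge n^+-4n^-\ge\tfrac34n^+-o(T).$$

A round of sign $+1$ has score at most $\ell+2\le3\ell/2$. The other rounds have negative scores, except possibly the last, whose score is below $\ell$. Consequently, almost surely,
$$\sum_{t\text{ active}}d_t\le\tfrac32\ell n^++\ell\le2\ell L+o(T).$$
Two further applications of Azuma's inequality give, almost surely,
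$$\sum_{t\text{ not active}}d_t\le\frac{12T}\ell+o(T),\qquad\sum_{t\le T}d_t\ge-o(T).$$
Together with (7), these bounds show that the loss is at most $12/\ell+40g\delta$. ■

**Proof of Theorem 1.** The upper bound follows from $\Phi_v\le2$ and Proposition 2, on letting $g$ decrease to $G(\ell)$.

For the lower bound, note that the parameters of Proposition 1 satisfy
$$\varepsilon\ge\frac1{5\ell},\qquad-\log(1-p)=\int_\theta^{\theta+1/g}\tanh s\,ds\le\frac\theta g+\frac1{2g^2}\le\frac1{2\ell g}.\tag{8}$$
Let $\psi=\Psi_v(\delta)$. We may assume that $\psi>0$. Put $\ell=2/\psi\ge2$.

Suppose first that $\delta>0$. The definition of $\Psi_v$ gives $G(\ell)\ge1/(\ell\delta)$. Let $g=1/(2\ell\delta)$, so that $g<G(\ell)$.

If $g<2\ell$, then $\sqrt\delta>\psi/4$. Example 1 with $\varepsilon=\frac12\min\{1,\sqrt\delta\}$ gives $\Phi_v(\delta)\ge\psi/4$.

If $g\ge2\ell$, then $(\ell,g)$ is not accepted and Proposition 1 applies. In Example 2, take the constant hazard $p$. Let finitely many initial stages transfer $x^*$, and let all later stages be betting stages. By (8), $h\ge-\delta$ almost surely. For every large $T$ the agent declines all bets, while $f_\mu$ accepts them all. The loss is $\varepsilon\ge\psi/10$.

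Suppose now that $\delta=0$. Then $G(\ell)=\infty$. Apply Proposition 1 with $g=2k\ell$ for $k=1,2,\dots$. This gives wealths $x_k^*$ and hazards $p^{(k)}$ decreasing to zero, all with the same $\varepsilon$. Put $x_0^*=0$ and $T_0=0$.

Divide time into blocks $(T_{k-1},T_k]$. Block $k$ has hazard $p^{(k)}$. It begins with transfers that add up to $x_k^*-x_{k-1}^*$. It continues with so many betting stages that they make up a fraction at least $1-1/k$ of $T_k$.

The hazards tend to zero, so $h=0$ almost surely. Up to stage $T_k$, the transfers add up to $x_k^*$ and the hazards are at least $p^{(k)}$. Hence $f^{T_k}$ declines every bet, and the loss is at least $\varepsilon\ge\psi/10$. ■

**Proof of Theorem 2.** Write $D(R)=v(R)-v(-R)$. We first find $\eta\in(0,1)$, numbers $R_k\to\infty$ and points $y_k$ with $|y_k|\le R_k$ such that
$$v(y_k+\eta R_k)-v(y_k)\le e^{-\eta R_k}D(2R_k).\tag{9}$$
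If (2) fails, this follows by decreasing $\eta$, since $D$ is positive and increasing. If (1) fails, choose $\eta<\limsup_RR^{-1}\log D(R)$. Then $D(2R)\ge e^{\eta R}D(R)$ for arbitrarily large $R$, since otherwise repeated halving would give $\log D(R)\le\eta R+O(1)$. So (9) holds with $y_k=0$.

Covering $[-2R_k,2R_k]$ by unit intervals, we also find $x_k$ with $|x_k|\le2R_k$ and
$$v(x_k+1)-v(x_k)\ge\frac{D(2R_k)}{4R_k+1}.\tag{10}$$

Put $n_k=\lfloor\eta R_k/2\rfloor$, $T_k=n_k+\lceil4R_k\rceil$ and $T_0=0$. Passing to a subsequence, assume that $R_k$ increases, that $T_{k-1}<n_k$, and that $T_{k-1}/R_k\to0$. Let $b_0=0$. Let $b_k=y_k$ if $\omega_{n_k}=+$, and $b_k=x_k$ otherwise. The payoffs are as follows.

- At the stages $T_{k-1}<t<n_k$ the agent guesses the outcome. A correct guess pays $1$ and a wrong one pays $0$.
- Stage $n_k$ pays $0$.
- The stages $n_k<t\le T_k$ pay $b_k-b_{k-1}$ in equal parts, whatever he does.

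All payoffs lie in $[-1,1]$, and $W_{T_k}$ is $b_k$ plus the number of correct guesses.

Fix the horizon $T_k$, and let $f^-$ always guess $-$. For a guessing stage $t$, let $B_t$ count the outcomes $-$ at later guessing stages up to $T_k$. Put $V_t(w)=E_\nu v(w+B_t+b_k)$. Under $\nu$, both $B_t$ and $b_k$ are independent of $\mathcal F_t$. Replacing a strategy $f$ by $f^-$ one stage at a time, from the last stage backwards, gives
$$E_\nu v(W_{T_k}(f^-))-E_\nu v(W_{T_k}(f))=\frac13E_\nu\sum_{t:\ f\text{ guesses }+}\big(V_t(w_t+1)-V_t(w_t)\big),$$
where $w_t$ counts the correct guesses of $f$ before stage $t$. All terms are positive.

Suppose that $f$ guesses $+$ somewhere on the true path, for the first time at stage $t$. The preceding history has $\nu$-probability $3^{1-t}$, and $w_t=0$ there. The event that $B_t=0$ and $\omega_{n_k}=-$ has probability at least $3^{t-n_k}$. By (10), the difference above is at least $3^{-n_k}D(2R_k)/(4R_k+1)$.

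Under $\mu$, the advantage of $f$ over $f^-$ is at most $e^{-\eta R_k}D(2R_k)$, by (9). Since $\sqrt3<e$, the strategy $f$ is strictly worse than $f^-$ under $\tilde\mu$ when $k$ is large.

Thus $f^{T_k}$ guesses wrongly at every guessing stage of the true path, while $f_\mu$ is always right. The loss is at least $\lim_kn_k/T_k=\eta/(8+\eta)$. ■

**Proof of Corollary 1.** Theorem 1 shows that (c) implies (b), and (b) implies (a) by monotonicity. Assume (a). The belief in Theorem 2 has $h=0$, so $v$ is subexponential. Theorem 1 then gives $\Psi_v(0)=0$. Hence $G$ is finite at arbitrarily large $\ell$, and therefore at every $\ell$. ■

**Proof of Corollary 2.** For concave subexponential $v$, integration by parts turns (3) into
$$\ell^2\,Ev'(x-\ell Y)\le g^2\,Ev'(x+gY)\quad\text{for every }x.\tag{11}$$

(a) The left side of (11) is at least $\ell^2e^{-b/\ell}v'(x-b)$, and the right side is at most $g^2v'(x)$. Hence
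$$\kappa(b)\le\frac b\ell+2\log\frac{G(\ell)}\ell.\tag{12}$$
If $\Phi_v(0)=0$, Corollary 1 and (12) give $\kappa(b)=o(b)$.

Conversely, let $\kappa(b)=o(b)$. Then $v$ is subexponential. The left side of (11) is at most $\ell^2v'(x)Ee^{\kappa(\ell Y)}$, and this expectation is finite. For $g\ge1$ the right side is at least
$$g\int_0^1e^{-y/g}v'(x+y)\,dy\ge g\,e^{-1-\kappa(1)}v'(x).$$
So (11) holds for large $g$, and Corollary 1 applies.

(b) If $v$ is not subexponential, then $\lambda=\infty$ and $\Phi_v(0)>0$, which proves the claim. Suppose that $v$ is subexponential. If $\lambda<\infty$, then (11) holds with $g=\sqrt\lambda\,\ell$. In all cases, (11) at $x=0$ gives
$$\Big(\frac{G(\ell)}\ell\Big)^2\ge\frac{Ev'(-\ell Y)}{Ev'(\ell Y)},$$
and the right side tends to $\lambda$ as $\ell\to\infty$. Thus $G(\ell)/\ell\to\sqrt\lambda$, and so $\Psi_v(\delta)/\sqrt\delta\to2\lambda^{1/4}$. Apply Theorem 1.

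(c) For $g\ge\ell\ge1$ put $K=g^2Ev'(\ell+gY)$. At $x=\ell$, condition (11) requires $K\ge\ell^2/e$.

Conversely, $K\ge C_\gamma\ell^2$ implies (11), for a suitable $C_\gamma\ge1$. For $x\le\ell$ this is clear, since $v'$ is nonincreasing and at most $1$. For $x>\ell$ it follows from
$$g^2Ev'(x+gY)\ge(\ell/x)^\gamma K$$
and
$$Ev'(x-\ell Y)\le e^{-x/(2\ell)}+(x/2)^{-\gamma}\le C_\gamma(\ell/x)^\gamma.$$

Now $K=g\int_0^\infty e^{-y/g}(1+\ell+y)^{-\gamma}dy$. In the three cases, $K$ has order $g^{2-\gamma}$, $g\log(2g/\ell)$ and $g\ell^{1-\gamma}$. Hence $G(\ell)$ has order $\ell^{2/(2-\gamma)}$, $\ell^2/\log(2\ell)$ and $\ell^{1+\gamma}$, respectively. Minimizing $1/\ell+\delta G(\ell)$ gives the stated orders.

(d) Choose $\delta_n$ decreasing to zero such that $\zeta\le1/(10n)$ on $(0,\delta_n]$. Choose $0=b_0<b_1<\cdots$ with $b_n\ge2n\log(1/\delta_{n+1})$. Let $\rho=2/n$ on $(b_{n-1},b_n]$ and $\rho=0$ on $(-\infty,0]$, and define $v$ by $v'(x)=\exp(-\int_0^x\rho)$.

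Then $\kappa(b)=\int_0^b\rho=o(b)$, so $\Phi_v(0)=0$. By (12) with $\ell=n$ and $b=b_n$, we have $G(n)\ge e^{b_n/(2n)}\ge1/\delta_{n+1}$. Since $G$ is nondecreasing, $\Psi_v(\delta)\ge1/n$ on $[\delta_{n+1},\delta_n]$. Theorem 1 completes the proof. ■

**Examples 3 and 4 revisited.** In Example 3, $G(\ell)$ has order $\ell^2/\log\ell$. For large $\ell$, Proposition 1 with $g=G(\ell)/2$, together with (8), gives the claimed hazard. In Example 4, $\log v'(x)=O(\log^2|x|)$, so $v$ is subexponential, while $\kappa(b)=b$. By (12), $G(2)=\infty$. The construction for $\delta=0$ therefore applies with $\varepsilon=\tanh(1/8)>1/10$.

## 5. Final remarks

### 5.1. The benchmark

We compared the agent with $f_\mu$. One could instead compare him with an informed agent who has the same utility. Under the conditions of Corollary 1 the two comparisons coincide, because the informed agent has $h=0$ and hence zero loss. The orders in Corollary 2(c) and (d) are thus costs of the wrong belief.

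The wrong belief also accounts for the failures at zero entropy. In Theorem 2 the truth is deterministic, so every informed agent guesses correctly. In the construction for $\delta=0$, an informed agent strictly prefers accepting all bets to declining them all when $k$ is large. Indeed, accepting gains at least $\varepsilon T_k/2$ except with exponentially small probability, and (1) and (2) make the exception negligible.

### 5.2. Merging

Lehrer and Smorodinsky pass from entropy to merging, and from merging to optimality. The first step does not involve preferences. The second fails for general utilities. In Example 4 the one-step forecasts differ from the true ones by $p_t$ in total variation. They converge along all stages, and yet the loss persists.

### 5.3. Divisible stakes

Finiteness of the action set matters. Suppose that the agent may split a stake among the actions and receive the corresponding average of their payoffs. Let $v$ be concave, differentiable and subexponential, and keep the notation of Proposition 2.

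By the first-order conditions, $\sum d_t$ is a supermartingale under the probability measure proportional to $v'(W)\tilde\mu$. This measure differs from $\tilde\mu$ by a factor $e^{o(T)}$. Hoeffding's inequality and the argument of Step 4 then bound the loss by $2s+\delta/s$ for every $s>0$, and hence by $2\sqrt{2\delta}$.

Divisibility thus restores the square-root law for these utilities. Randomization does not, since an optimal lottery over strategies uses only optimal pure strategies.

### 5.4. Open questions

The constants in Theorem 1 have not been optimized. For utilities that are not subexponential, we have shown that the worst loss is positive but have not determined its order. We have treated long finite horizons only, and the corresponding question for a utility of the discounted sum remains open here.
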